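\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nuu}{\nu_{\mathrm{uniq}}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\title{Maximum likelihood estimation for random graph models\\ with many subgraph counts}
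\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many Erd\H{o}s--R\'enyi graphs on $N$ nodes must be observed before the maximum likelihood estimator exists for the exponential family spanned by the counts of all subgraphs with at most $q$ edges. When the dimension $d$ of the family grows as a power of $N$, the answer is $d$, up to a factor $N^{o(1)}$, and it drops to $\max(1,d/N)$ if only connected subgraphs are counted. In particular, for connected subgraphs and a single observed graph, the estimator ceases to exist at the sharp threshold $q=\log N/\log\log N$.
\end{abstract}

{\small\textbf{Mathematics Subject Classification (2020):} 05C80, 62H12.}

\section{Introduction and preliminaries}\label{s.intro}

Subgraph counts have been the standard sufficient statistics of exponential random graph models since the work of Frank and Strauss \cite{FS}. The subgraphs are usually connected, as are stars and triangles, and the model is usually fitted to one observed graph. In this paper we study how many such statistics the data can support, in the sense that the maximum likelihood estimator (MLE) exists with high probability. A graph on $N$ nodes consists of $\binom N2$ bits. We show that it supports any $N^{1-\eps}$ counts of small connected subgraphs, and that the exponent $1$ cannot be improved. We also find the exponent of the sample size needed for larger models.

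By the theorem of Barndorff-Nielsen \cite[Theorem 9.13]{BN}, MLE exists if and only if the sample mean of the statistics lies in the relative interior of the convex hull of their range. Rinaldo, Fienberg and Zhou \cite{RFZ} study this polytope for random graph models by enumerating small graphs; see also Bayly, Khanna and Lindsey \cite{BKL}. Chatterjee and Diaconis \cite{CD} give the asymptotics of models with a fixed list of subgraphs. For a fixed list of connected subgraphs, Sah, Sawhney and Zhu \cite{SSZ} prove a joint local limit theorem for the counts in the Erd\H{o}s--R\'enyi graph. At the other extreme, Lauritzen, Rinaldo and Sadeghi \cite{LRS} consider the family spanned by all subgraph counts, and note that its canonical parameters cannot be estimated from one graph. Existence of MLE in growing dimension is known for the $\beta$-model, whose statistics are the $N$ degrees, see Chatterjee, Diaconis and Sly \cite{CDS} and Rinaldo, Petrovi\'c and Fienberg \cite{RPF}. There the facets of the polytope are explicit. We know of no such description for growing lists of subgraphs, and of no earlier threshold for the existence of MLE in that setting.

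Our question comes from the paper of Bogdan, Bosy and Skalski \cite{BBS}, who characterize the existence of MLE by \emph{sets of uniqueness}. They obtain thresholds of the sample size in two situations: for graphs with one parameter per edge, and for some of the spaces $\set B^k_q$ spanned by the Walsh functions of degree at most $q$ on $\{-1,1\}^k$. Skalski and Stroi\'nski \cite{SS} construct small sets of uniqueness for the latter spaces. The two situations can be combined. Take $k=\binom N2$, so that the cube is the set of graphs, and keep only the functions in $\set B^k_q$ which do not depend on the labels of the nodes. The result is the span of the counts of subgraphs with at most $q$ edges.

In Section~\ref{s.main} we state the main theorem, prove its existence part, and reduce the non-existence part to two lemmas. Section~\ref{s.appl} contains applications to samples of size one. The two lemmas are proved in Sections~\ref{s.counts} and~\ref{s.poly}, and two auxiliary estimates are left to Appendix~\ref{s.app}.

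\subsection{Sets of uniqueness}

Let $\set X$ be a finite set and let $\set B\subset\R^{\set X}$ be a linear space containing the constants. The exponential family $e(\set B)$ consists of the densities $e^{\phi}/\sum_{x}e^{\phi(x)}$, $\phi\in\set B$. Put $\set B_+=\{\phi\in\set B:\phi\ge0\}$. A set $U\subset\set X$ is \emph{of uniqueness} for $\set B_+$ if no non-zero function in $\set B_+$ vanishes on $U$. We use the following criterion.

\begin{theorem}[{\cite[Theorem 2.2]{BBS}}]\label{t.BBS}
The family $e(\set B)$ has MLE for the sample $x_1,\dots,x_n$ exactly when $\{x_1,\dots,x_n\}$ is a set of uniqueness for $\set B_+$.
\end{theorem}

For an i.i.d.\ sequence $X_1,X_2,\dots$ in $\set X$ we denote by $\nuu(\set B)$ the least $n$ such that $\{X_1,\dots,X_n\}$ is of uniqueness for $\set B_+$. Thus MLE exists for $X_1,\dots,X_n$ if and only if $n\ge\nuu(\set B)$. If $\set B\subset\set B'$, then $\nuu(\set B)\le\nuu(\set B')$.

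\subsection{Subgraph counts}

Let $\set G_N$ be the set of simple graphs on $[N]=\{1,\dots,N\}$. For a pair of nodes $e$, let $a_e(G)$ be $1$ if $e$ is an edge of $G$ and $0$ otherwise. We identify graphs without isolated nodes with their edge sets. For such a graph $H\neq\emptyset$, the number of copies of $H$ in $G$ is
\[
\sub_H(G)=\sum_{F\subset K_N,\ F\cong H}\ \prod_{e\in F}a_e(G).
\]
For a finite family $\set H$ of such graphs let $\set B_{\set H}=\mathrm{Lin}\{1,\sub_H:H\in\set H\}$. We write
\begin{align*}
\set A^N_q&=\mathrm{Lin}\{1,\ \sub_H: H \text{ has at most $q$ edges}\},\\
\set C^N_q&=\mathrm{Lin}\{1,\ \sub_H: H \text{ is connected and has at most $q$ edges}\}.
\end{align*}
Every function on $\set G_N$ is a unique multilinear polynomial in the variables $a_e$. Hence $\set A^N_q$ consists of the functions of degree at most $q$ which are invariant under relabelling of the nodes. Such a function is in $\set C^N_q$ if and only if each of its non-constant monomials is a connected graph.

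Unless stated otherwise, samples are i.i.d.\ Erd\H{o}s--R\'enyi graphs $\GG_1,\GG_2,\dots$ with distribution $\set G_{N,p}$, where $p\in(0,1)$ is fixed. This distribution belongs to $e(\set C^N_q)$ for every $q\ge 1$. We abbreviate ``with probability tending to $1$'' to \emph{w.h.p.} The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|\cdot\|_\ell$ is the $L^\ell$ norm of a random variable.

\section{Main results}\label{s.main}

We begin with the obstructions which come from squares.

\begin{example}\label{ex.sq}
Let $q,N\ge2$ and $G_1\in\set G_N$. The function $(\sub_{K_2}-\sub_{K_2}(G_1))^2$ is a non-zero element of $(\set A^N_q)_+$ vanishing at $G_1$. So one graph is never enough for $e(\set A^N_q)$. For $N\ge4$ this function is not in $\set C^N_q$, since it counts pairs of disjoint edges. To stay in $\set C^N_q$ one can use sums $\sum_{v}g_v^2$, as in flag algebras \cite{Raz}, where $g_v$ is a combination of counts of connected graphs with at most $q/2$ edges rooted at the node $v$. Such a sum vanishes on $n$ graphs if the coefficients of the combination satisfy $nN$ linear equations.
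\end{example}

The example suggests that for connected subgraphs each node acts as one observation. Our main theorem confirms this.

\begin{theorem}\label{t.main}
Let $\alpha\in(0,\infty)$ and let $q=q(N)$ satisfy
\begin{equation}\label{e.regime}
\frac{q\log q}{\log N}\to\alpha\quad\text{as }N\to\infty.
\end{equation}
Then $\set A^N_q$ and $\set C^N_q$ both have dimension $N^{\alpha+o(1)}$, and, in probability,
\[
\frac{\log\nuu(\set A^N_q)}{\log N}\to\alpha,\qquad
\frac{\log\nuu(\set C^N_q)}{\log N}\to\max(\alpha-1,0).
\]
If $\alpha<1$, then $\nuu(\set C^N_q)=1$ w.h.p.
\end{theorem}

\begin{remark}
The combinations in Example~\ref{ex.sq} have only $N^{\alpha/2+o(1)}$ coefficients. Counting equations therefore gives the lower bound $\alpha/2-1$ for the second limit. To reach $\alpha-1$ we use polynomials whose non-negativity is proved by a probabilistic argument.
\end{remark}

The proof of Theorem~\ref{t.main} is given at the end of this section. Note that \eqref{e.regime} implies $e^{O(q)}=N^{o(1)}$.

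\subsection{Existence of MLE}

The next bound is non-asymptotic and allows an arbitrary list of subgraphs.

\begin{theorem}\label{t.exist}
Let $\set H$ consist of $d$ graphs with at most $q$ edges each. Put $R=\lfloor N/(q+1)\rfloor$ if all of them are connected, and $R=1$ otherwise. Let $\GG_1,\dots,\GG_n$ be independent copies of a random graph $\GG$ whose edges appear independently, with probabilities $p_e$ satisfying $p_e(1-p_e)\ge\varrho>0$. Then
\[
\PP\big(\text{MLE does not exist for $e(\set B_{\set H})$ and }\GG_1,\dots,\GG_n\big)\le (nN^{2q})^d\exp(-nR\varrho^q).
\]
\end{theorem}

Under $\set G_{N,p}$ a subgraph count may take a given value with probability as large as a negative power of $N$, which is too large for a union bound. The \emph{minimal} value, however, is exponentially unlikely.

\begin{lemma}\label{l.min}
In the setting of Theorem~\ref{t.exist}, let $\phi\in\set B_{\set H}$ be non-constant and have integer coefficients. Then $\PP(\phi(\GG)=\min\phi)\le\exp(-R\varrho^q)$.
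\end{lemma}

\begin{proof}
Let $k\in[q]$ be the degree of $\phi$, and let $F$ be a monomial of degree $k$ with coefficient $c\ne0$. If $F$ is connected, then it has at most $q+1$ nodes. So in either case $K_N$ contains $R$ node-disjoint copies $F_1,\dots,F_R$ of $F$. Write $F_i=\{e_{i1},\dots,e_{ik}\}$. In the rest of the proof we condition on all the edges outside $F_1\cup\dots\cup F_R$.

Now $\phi$ is a function of the independent vectors $\xi_j=(a_{e_{ij}})_{i\le R}$, $j\in[k]$. Let $\xi^0_j,\xi^1_j$ be independent copies of $\xi_j$. Applying the Cauchy--Schwarz inequality once for each $j$, we get, for $\theta\in\R$,
\[
\big|\EE e^{\mathrm i\theta\phi}\big|^{2^k}\le\EE e^{\mathrm i\theta\Delta},\qquad
\Delta=\sum_{\omega\in\{0,1\}^k}(-1)^{\omega_1+\dots+\omega_k}\phi(\xi_1^{\omega_1},\dots,\xi_k^{\omega_k}).
\]
A monomial of $\phi$ contributes to $\Delta$ only if it contains a variable from each $\xi_j$. Its degree is at most $k$, so it then contains exactly one variable from each $\xi_j$ and no other variable. Since it is connected, or else $R=1$, it is one of the $F_i$. Therefore
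\[
\Delta=c\sum_{i=1}^R\prod_{j=1}^k(\xi^0_{ji}-\xi^1_{ji}).
\]
The $R$ products are independent and symmetric, with values in $\{-1,0,1\}$. Each is non-zero with probability between $(2\varrho)^k$ and $1/2$. It follows that
\[
\big|\EE e^{\mathrm i\theta\phi}\big|\le\big(1-(2\varrho)^k(1-\cos c\theta)\big)^{R/2^k}\le\exp\big(-R\varrho^k(1-\cos c\theta)\big).
\]
The function $f(z)=\EE z^{\phi-\min\phi}$ is a polynomial, and $f(0)$ is the conditional probability that $\phi=\min\phi$. Since $\log|f|$ is subharmonic and $c$ is a non-zero integer,
\[
\log f(0)\le\frac1{2\pi}\int_0^{2\pi}\log|f(e^{\mathrm i\theta})|\,d\theta\le-R\varrho^k\le-R\varrho^q.\qedhere
\]
\end{proof}

The Cauchy--Schwarz step is that of Babai, Nisan and Szegedy \cite{BNS} for the generalized inner product. Similar decoupling is applied to subgraph counts by Berkowitz \cite{Ber} and in \cite{SSZ}.

\begin{proof}[Proof of Theorem~\ref{t.exist}]
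For a sample $G_1,\dots,G_n$ let $\sigma=(\sum_i\sub_H(G_i))_{H\in\set H}$. Since $0\le\sub_H<N^{2q}$, the vector $\sigma$ takes at most $(nN^{2q})^d$ values. For each value attained by a sample without MLE, fix one such sample. By Theorem~\ref{t.BBS} there is $\phi_\sigma\in\set B_{\set H}$ which is non-negative, vanishes on that sample and has sum $1$ over $\set G_N$. These are rational linear constraints on the coefficients, so after rescaling we may take the coefficients to be integers. Clearly $\phi_\sigma$ is non-constant, with minimum $0$.

Every sample of size $n$ with the same $\sigma$ satisfies $\sum_i\phi_\sigma(G_i)=0$, and so $\phi_\sigma$ vanishes on it. By Lemma~\ref{l.min} this has probability at most $\exp(-nR\varrho^q)$. It remains to sum over $\sigma$.
\end{proof}

\subsection{Non-existence of MLE}

We treat the two spaces together. Let
\begin{equation}\label{e.cases}
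(\set B,B)=(\set C^N_q,N)\qquad\text{or}\qquad(\set B,B)=(\set A^N_q,1).
\end{equation}
The first lemma turns a random graph into $B$ points which are close to independent Gaussian vectors.

\begin{lemma}\label{l.features}
Assume \eqref{e.regime} and \eqref{e.cases}. Fix positive integers $t,T$ and a number $0<\mu<\min(\alpha/T,1/12)$, and put $m=\lfloor N^\mu\rfloor$. For large $N$ there are maps $g_v:\set G_N\to\R^{tm}$, $v\in[B]$, with the following properties.
\begin{enumerate}
\item[(a)] $\sum_{v}Q\circ g_v\in\set B$ for every polynomial $Q$ on $\R^{tm}$ of degree at most $T$.
\item[(b)] The graph $\GG\sim\set G_{N,p}$ can be coupled with independent standard Gaussian vectors $\zeta_1,\dots,\zeta_B$ in $\R^{tm}$ so that $\PP(\max_v|g_v(\GG)-\zeta_v|>m^3/\sqrt N)$ tends to $0$ faster than every power of $N$.
\end{enumerate}
\end{lemma}

The second lemma gives a non-negative polynomial which vanishes at many such points.

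\begin{lemma}\label{l.poly}
Fix an even $t\ge4$ and let $T=t+30$. Let $m\to\infty$, and let the positive integers $n,B$ and the number $\eta>0$ satisfy
\[
nB\le m^{t-3},\qquad\eta\le m^{-3},\qquad\eta\sqrt B\le m^3.
\]
Let $(g_{j,v},\zeta_{j,v})_{v\in[B]}$, $j\in[2n]$, be i.i.d.\ arrays of random vectors in $\R^{tm}$. Suppose that all the $\zeta_{j,v}$ are independent standard Gaussian vectors, and that $\max_{j,v}|g_{j,v}-\zeta_{j,v}|\le\eta$ w.h.p. Then w.h.p.\ there is a polynomial $Q\ge0$ on $\R^{tm}$ of degree $T$ such that, for all $v$,
\[
Q(g_{j,v})=0\ \text{ if }j\le n,\qquad Q(g_{j,v})>0\ \text{ if }j>n.
\]
\end{lemma}

\begin{theorem}\label{t.nonexist}
Assume \eqref{e.regime} and \eqref{e.cases}. If $nB\le N^{\alpha'}$ for a fixed $\alpha'<\alpha$, then w.h.p.\ MLE does not exist for $e(\set B)$ and $\GG_1,\dots,\GG_n$.
\end{theorem}

\begin{proof}
Choose an even $t\ge4$ so large that $T=t+30$ and $\mu=\alpha/(T+1)$ satisfy $\mu<1/12$ and $\mu(t-3)>\alpha'$. Apply the coupling of Lemma~\ref{l.features} independently to $\GG_1,\dots,\GG_{2n}$. The assumptions of Lemma~\ref{l.poly} hold with $g_{j,v}=g_v(\GG_j)$ and $\eta=m^3/\sqrt N$. For the resulting $Q$, the function $\phi=\sum_vQ\circ g_v$ belongs to $\set B_+$ and vanishes at $\GG_1,\dots,\GG_n$. It is non-zero because $\phi(\GG_{n+1})>0$. Theorem~\ref{t.BBS} gives the claim.
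\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
A graph with at most $q$ edges and no isolated nodes embeds in $K_{2q}$. So both dimensions are at most $\sum_{j\le q}\binom{2q^2}{j}\le(2eq)^q=N^{\alpha+o(1)}$. For $N\ge2q$ the counts of non-isomorphic such graphs are linearly independent, so the matching lower bound follows from Lemma~\ref{l.family} below with $T=1$.

Let $\eps>0$. In both cases of \eqref{e.cases}, Theorem~\ref{t.exist} applies with $R\varrho^q=BN^{o(1)}$. It gives $\nuu(\set B)\le\lceil N^{\alpha+\eps}/B\rceil$ w.h.p. This bound equals $1$ if $B=N$ and $\alpha+\eps<1$. By Theorem~\ref{t.nonexist}, $\nuu(\set B)>N^{\alpha-\eps}/B$ w.h.p.
\end{proof}

\section{Applications}\label{s.appl}

For one observed graph, Theorem~\ref{t.main} gives a sharp threshold for the order of the model.

\begin{corollary}\label{c.sharp}
Let $\eps\in(0,1)$ and $\GG\sim\set G_{N,p}$. As $N\to\infty$,
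\[
\PP\big(\text{MLE exists for $e(\set C^N_q)$ and }\GG\big)\to
\begin{cases}
1&\text{if }q\le(1-\eps)\log N/\log\log N,\\
0&\text{if }q\ge(1+\eps)\log N/\log\log N.
\end{cases}
\]
\end{corollary}

\begin{proof}
The two boundary values of $q$ satisfy \eqref{e.regime} with $\alpha=1\mp\eps$, and $\set C^N_q$ increases with $q$.
\end{proof}

The existence part extends to graphs drawn from the dense exponential models of \cite{CD}, with no restriction on their parameters.

\begin{corollary}\label{c.ergm}
Fix graphs $H_1,\dots,H_s$ without isolated nodes, having $v_1,\dots,v_s$ nodes, and fix real $\beta_1,\dots,\beta_s$. Let $\GG$ have density proportional to $e^\Psi$, where $\Psi=\sum_i\beta_iN^{2-v_i}\sub_{H_i}$. Let $\eps>0$, and let $\set H=\set H(N)$ be any family of at most $N^{1-\eps}$ connected graphs with at most $q=o(\log N)$ edges each. Then w.h.p.\ MLE exists for $e(\set B_{\set H})$ and $\GG$.
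\end{corollary}

\begin{proof}
In the proof of Lemma~\ref{l.min}, the set $F_1\cup\dots\cup F_R$ has at most $N$ edges and at most $Nq$ pairs of adjacent edges. On $[0,1]^{\binom N2}$ the first derivatives of $\Psi$ are $O(1)$. Its second derivatives are $O(1/N)$ for adjacent edges and $O(1/N^2)$ for disjoint ones. Thus, with the other edges fixed, $\Psi$ differs by $O(q)$ from an affine function with bounded slopes. The conditional law therefore has density at most $e^{O(q)}$ with respect to a product measure with $p_e(1-p_e)\ge\varrho$, for a constant $\varrho>0$. The proof of Lemma~\ref{l.min} gives $\PP(\phi(\GG)=\min\phi)\le\exp(O(q)-R\varrho^q)=\exp(-N^{1-o(1)})$. The union bound in the proof of Theorem~\ref{t.exist} has at most $\exp(N^{1-\eps+o(1)})$ terms.
\end{proof}

\begin{remark}
By Theorem~\ref{t.main}, $N^{1-\eps}$ cannot be replaced by $N^{1+\eps}$ in Corollary~\ref{c.ergm}, even for $\Psi=0$. The threshold for $q$ in Corollary~\ref{c.sharp} is sharp. For the sample size we determine only the exponent, and leave the factor $N^{o(1)}$ open.
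\end{remark}

\section{Rooted counts and Walsh functions}\label{s.counts}

In this section we prove Lemma~\ref{l.features}. We assume \eqref{e.regime}, take $N$ large, and put
\[
\varrho=p(1-p),\qquad\chi_e=\frac{a_e-p}{\sqrt\varrho},\qquad\chi_F=\prod_{e\in F}\chi_e.
\]
The Walsh functions $\chi_F$ are orthonormal for $\set G_{N,p}$. Their sums over the copies of a fixed connected graph are asymptotically Gaussian, as shown by Janson \cite{Jan}. We need a quantitative version for many rooted graphs and for all roots at once.

Let $k=\lfloor q/T\rfloor$ and $r=\lfloor q/\log q\rfloor$, so that $r=o(k)$ and $r^r\le e^q=N^{o(1)}$. Let $F_0$ be the square of the cycle on $[r]$. It has $2r$ edges and is $3$-connected. Its complement has minimum degree $r-5\ge r/2$, so the complement contains a spanning tree $Y$. A \emph{pattern} is a set $A$ of $k-3r$ edges of $K_r$ outside $F_0\cup Y$. The \emph{graphs of} $A$ are $F_0\cup A\cup Y'$, where $Y'\subset Y$. They are $3$-connected and have at most $k$ edges.

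\begin{lemma}\label{l.family}
There are at least $N^{\alpha/T-o(1)}$ patterns such that no graph of one of them is isomorphic to a graph of another.
\end{lemma}

\begin{proof}
The number of all patterns is at least $(r^2/(3k))^{k-3r}=\exp((1+o(1))k\log q)=N^{\alpha/T+o(1)}$. A labelled graph is a graph of at most one pattern. So each pattern excludes at most $2^rr!=N^{o(1)}$ others, and we may choose greedily.
\end{proof}

Fix $tm$ of these patterns. We define the coordinate of $g_v$ corresponding to the pattern $A$ by
\begin{equation}\label{e.g}
g_{v,A}=c_A\sum_{\iota}\ \prod_{e\in Y}a_{\iota(e)}\prod_{e\in F_0\cup A}\chi_{\iota(e)}.
\end{equation}
Here $\iota$ runs over the \emph{admissible} injections $[r]\to[N]$: those with $\iota(1)=v$ if $B=N$, and all injections if $B=1$. The constant $c_A>0$ is chosen so that $\EE g_{v,A}^2=1$.

\begin{proof}[Proof of Lemma~\ref{l.features}(a)]
The function $\sum_vQ\circ g_v$ is invariant under relabelling and has degree at most $Tk\le q$. So it is in $\set A^N_q$. Let $B=N$ and expand \eqref{e.g} in the variables $a_e$. Each monomial has a spanning tree $\iota(Y)$, so it is a connected graph containing $v$. Since $a_e^2=a_e$, the same holds for products of such monomials. Hence the function is in $\set C^N_q$.
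\end{proof}

For part (b) we split \eqref{e.g} into homogeneous parts. Let $\set F$ be a set of representatives of the graphs of our patterns up to isomorphism, where for $B=N$ isomorphisms must fix the node $1$. Then $|\set F|\le2^rtm=mN^{o(1)}$. For $\beta=(F,v)\in\set F\times[B]$ let $k_\beta$ be the number of edges of $F$, and let $\set S_\beta$ be the set of the graphs $\iota(F)$ with $\iota$ admissible. We put
\[
W_\beta=|\set S_\beta|^{-1/2}\sum_{F'\in\set S_\beta}\chi_{F'},\qquad W=(W_\beta)_\beta.
\]
Counting node sets shows that $|\set S_\beta|\ge N^r/(Br^r)$. For fixed $v$ the variables $W_{F,v}$ are orthonormal. Substituting $a_e=p+\sqrt\varrho\chi_e$ in \eqref{e.g}, we get
\begin{equation}\label{e.O}
g_v=\Lambda\,(W_{F,v})_{F\in\set F},
\end{equation}
where the matrix $\Lambda$ does not depend on $v$. Its rows are unit vectors, and their supports are disjoint by Lemma~\ref{l.family}.

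We write $\xi\prec b$ if $\|\xi\|_\ell\le bN^{o(1)}$ for every fixed $\ell\ge2$, uniformly in the indices involved. Then for every $\eps>0$ the probability that $|\xi|>bN^\eps$ decays faster than every power of $N$. By hypercontractivity \cite[Chapter 10]{OD}, a polynomial $\xi$ of degree $j$ in the $\chi_e$ satisfies $\|\xi\|_\ell\le C(\ell,p)^j\|\xi\|_2$. By Minkowski's inequality the same holds for the Euclidean norm of a vector of such polynomials. Thus for degrees $O(q)$ it is enough to verify $\prec$ with $\ell=2$. In particular, $W_\beta\prec1$.

Let $G^e$ be $G$ with the status of the pair $e$ switched. Define
\[
D_e=W(G^e)-W(G),\qquad
\pi_e=\begin{cases}1-p,&e\in G,\\ p,&e\notin G,\end{cases}\qquad
\Gamma_{\beta\gamma}=\frac1{2k_\beta}\sum_e\pi_eD_{e\beta}D_{e\gamma}.
\]
With $\partial_e=\partial/\partial\chi_e$ we have $D_e=\pm\varrho^{-1/2}\partial_eW$ and $\pi_eD_e=-\chi_e\partial_eW$. Also $\EE\pi_e=2\varrho$. Since $W_\beta$ is homogeneous of degree $k_\beta$,
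\begin{equation}\label{e.euler}
\sum_e\pi_eD_{e\beta}=-k_\beta W_\beta,\qquad\EE\Gamma_{\beta\gamma}=\EE W_\beta W_\gamma.
\end{equation}

\begin{lemma}\label{l.gamma}
We have $|D_e|\prec\sqrt{m/N}$ and $\|\Gamma\|\prec m$. The norm of each row of $\Gamma-\Id$ is $\prec m/\sqrt N$.
\end{lemma}

\begin{proof}
We have $\sum_e\EE|D_e|^2=\varrho^{-1}\sum_\beta k_\beta\le mN^{1+o(1)}$, and the $\binom N2$ terms are equal by symmetry. This gives the first bound. We claim that for all $F,F'\in\set F$,
\begin{equation}\label{e.HS}
\sum_{u,v\in[B]}\EE\,(\Gamma-\Id)_{(F,u),(F',v)}^2\le BN^{-1+o(1)}.
\end{equation}
Summing over $F,F'$ then bounds the Hilbert--Schmidt norm of $\Gamma-\Id$, and hence $\|\Gamma\|$. The bound for the rows follows by symmetry in $u$.

Let $\beta=(F,u)$ and $\gamma=(F',v)$. By \eqref{e.euler}, $\EE(\Gamma-\Id)_{\beta\gamma}=0$ if $u=v$. If $u\ne v$, then $B=N$ and $|\set S_\beta\cap\set S_\gamma|\le rN^{r-2}$, so $0\le\EE\Gamma_{\beta\gamma}\le N^{-1+o(1)}$. Thus the squared means obey \eqref{e.HS}. To bound the variances we write
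\[
\Gamma_{\beta\gamma}=\frac{1}{2k_\beta\varrho\sqrt{|\set S_\beta||\set S_\gamma|}}\sum_{F_1\in\set S_\beta,\,F_2\in\set S_\gamma}\ \sum_{e\in F_1\cap F_2}\pi_e\,\chi_{F_1\setminus e}\,\chi_{F_2\setminus e}.
\]
Each summand is bounded by $\varrho^{-q}$. Suppose that the summands for $(F_1,F_2,e)$ and $(F_3,F_4,e')$ have non-zero covariance. Then $F_1\cup F_2$ and $F_3\cup F_4$ have a common edge. Moreover every edge of the union, and so every node, lies in at least two of $F_1,\dots,F_4$. We show that the union has at most $2r-2$ nodes.

Call a node \emph{light} if it lies in exactly two of the four graphs, and \emph{heavy} otherwise. If there are at least three heavy nodes, then the union has at most $\lfloor(4r-3)/2\rfloor=2r-2$ nodes. Suppose there are at most two. A light node of $F_i$ lies in exactly one other graph $F_j$, and all the edges of $F_i$ at this node belong to $F_j$. By $3$-connectivity, the light nodes of $F_i$ induce a connected subgraph of $F_i$, so $j$ is the same for all of them. Each heavy node of $F_i$ has a light neighbour in $F_i$, so it also lies in $F_j$. Thus the four graphs split into two pairs, with node sets $V'$ and $V''$, say. If $|V'\cap V''|\le1$, then graphs from different pairs have no common edge. Because of $e$, the pairs must then be $\{F_1,F_2\}$ and $\{F_3,F_4\}$. This is impossible, as $F_1\cup F_2$ and $F_3\cup F_4$ share an edge. Hence $|V'\cup V''|\le2r-2$.

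It follows that at most $N^{2r-2}(2r)^{4r}r^2q^2=N^{2r-2+o(1)}$ tuples $(u,v,F_1,\dots,F_4,e,e')$ contribute. The sum of the variances is therefore at most $B^2N^{-2+o(1)}$, which proves \eqref{e.HS}.
\end{proof}

\begin{lemma}\label{l.coupling}
The graph $\GG$ can be coupled with a standard Gaussian vector $Z^*$ indexed by $\set F\times[B]$ so that $W_\beta-Z^*_\beta\prec m^2/\sqrt N$.
\end{lemma}

We deduce this from Lemma~\ref{l.gamma} in Appendix~\ref{s.coupling}.

\begin{proof}[Proof of Lemma~\ref{l.features}(b)]
Put $\zeta_v=\Lambda(Z^*_{F,v})_{F\in\set F}$. These are independent standard Gaussian vectors, since $\Lambda$ has orthonormal rows. By \eqref{e.O} and Lemma~\ref{l.coupling}, $|g_v-\zeta_v|\prec m^{5/2}/\sqrt N$. As $m$ is a positive power of $N$, a union bound over $v$ ends the proof.
\end{proof}

\section{Non-negative polynomials with random zeros}\label{s.poly}

In this section we prove Lemma~\ref{l.poly}. We prescribe the values and gradients of a polynomial at the data points, and control it elsewhere by means of random signs. This scheme is known from compressed sensing, see Tang, Bhaskar, Shah and Recht \cite{TBSR}. Kivva and Potechin \cite{KP} construct polynomials of this kind for random tensors of order three. Our points are dependent, and we obtain the signs by exchanging the first half of the data with the second. Constants in this section may depend on $t$.

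\subsection{Interpolation}

Let $I=[2n]\times[B]$ and $M=|I|\le2m^{t-3}$. For $i\in I$ put $y_i=g_i/|g_i|$ and $z_i=\zeta_i/|\zeta_i|$. W.h.p.\ all $|\zeta_i|\ge2$, and so $\max_i|y_i-z_i|\le\eta$.

We split $x\in\R^{tm}$ into blocks $x^1,\dots,x^t\in\R^m$, and write $x^\otimes=x^1\otimes\dots\otimes x^t\in\VV:=(\R^m)^{\otimes t}$. The following objects are defined for the configuration $y=(y_i)$, and in the same way for $z$. We add the superscript $y$ or $z$ when needed. Let $u_i^s=y_i^s/|y_i^s|$ and $u_i=u_i^1\otimes\dots\otimes u_i^t$. Let
\[
E_{is}=u_i^1\otimes\dots\otimes u_i^{s-1}\otimes\R^m\otimes u_i^{s+1}\otimes\dots\otimes u_i^t,\qquad E_i=E_{i1}+\dots+E_{it},
\]
and let $\Pi_i$ be the orthogonal projection of $\VV$ onto $E_i$. Define $S:\VV^I\to\VV$ and $K:\VV^I\to\VV^I$ by
\[
Sw=\sum_i\Pi_iw_i,\qquad K=S^*S+\diag(\Id-\Pi_i).
\]
The diagonal blocks of $K$ equal $\Id$ and the other blocks are $\Pi_i\Pi_{i'}$. We call $y$ \emph{regular} if $\|K-\Id\|\le m^{-1/5}$ and
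\begin{equation}\label{e.reg}
\big||y_i^s|^2-1/t\big|\le m^{-2/5},\qquad|\ip{y_i}{y_{i'}}|\le m^{-2/5}\qquad\text{for all $s$ and }i\ne i'.
\end{equation}

\begin{lemma}\label{l.regular}
W.h.p.\ both $y$ and $z$ are regular, and $\|S^y-S^z\|+\|K^y-K^z\|=O(\sqrt m\,\eta)$.
\end{lemma}

The proof is in Appendix~\ref{s.regular}. For regular $y$ we define polynomials, homogeneous of degree $t$, by
\[
L_i(x)=\frac{\ip{u_i}{(K^{-1}S^*x^\otimes)_i}}{|y_i^1|\cdots|y_i^t|},\qquad L(x)=(L_i(x))_{i\in I}.
\]
If $\xi\in E_{i'}$, then $K^{-1}S^*\xi$ has $\xi$ in position $i'$ and zeros elsewhere, as one sees by applying $K$. The tensor $x^\otimes$ and its first derivatives at $x=y_{i'}$ lie in $E_{i'}$. Therefore
\begin{equation}\label{e.lagr}
L_i(y_{i'})=\delta_{ii'},\qquad\nabla L_i(y_{i'})=\delta_{ii'}\tilde y_i,\qquad\text{where }\tilde y_i^s=y_i^s/|y_i^s|^2.
\end{equation}
For $|x|\le1$ we have $|x^\otimes|\le t^{-t/2}$. Since $\|S\|^2\le\|K\|$, regularity gives
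\begin{equation}\label{e.bessel}
|L(x)|\le1+o(1),\qquad|x|\le1.
\end{equation}
Also, $L$ is $O(1)$-Lipschitz on the unit ball. Put $b_i=(Ty_i-\tilde y_i)/30$. Then $\ip{b_i}{y_i}=1$ and $|b_i-y_i|=O(m^{-2/5})$. For $i=(j,v)$ let $\epsilon_i=1$ if $j\le n$ and $\epsilon_i=-1$ otherwise. We consider
\[
P(x)=\sum_{i\in I}\epsilon_i\ip{x}{b_i}^{30}L_i(x).
\]
This polynomial is homogeneous of the even degree $T$, and by \eqref{e.lagr},
\begin{equation}\label{e.jets}
P(y_i)=\epsilon_i,\qquad\nabla P(y_i)=\epsilon_iTy_i.
\end{equation}

\subsection{The bound on the sphere}

\begin{lemma}\label{l.sphere}
W.h.p., uniformly for $|x|=1$, we have $|P(x)|\le\max_i\ip{x}{y_i}^2+o(1)$.
\end{lemma}

\begin{proof}
Let $\tau=m^{-1/6}$ and
\[
f_i(x)=\min(|\ip{x}{b_i}|,\tau)^{30}L_i(x),\qquad f(x)=(f_i(x))_{i\in I}.
\]
For a configuration which is not regular we put $f=0$. Permuting the points of the configuration permutes the coordinates of $f$ in the same way. On the unit ball $f$ is $O(1)$-Lipschitz and $|f|\le2\tau^{30}$. By Lemma~\ref{l.regular}, w.h.p.\ $|L^y-L^z|=O(\sqrt m\,\eta)$ there, and $|b_i^y-b_i^z|=O(\eta)$. Hence w.h.p.
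\begin{equation}\label{e.fdiff}
|f^y(x)-f^z(x)|=O(\tau^{29}\sqrt m\,\eta),\qquad|x|\le1.
\end{equation}

We first show that $\sum_i\epsilon_if_i^y(x)=o(1)$ uniformly on the sphere. Let $\set N$ be a $(mM)^{-1}$-net of the sphere with $\log|\set N|=O(m\log m)$. The sum is $O(\sqrt M)$-Lipschitz, so it is enough to consider $x\in\set N$. For $j\in[n]$ put
\[
w_j(x)=\sum_{v\in[B]}\big(f_{j,v}(x)-f_{n+j,v}(x)\big),\qquad w=(w_j)_{j\in[n]}.
\]
If the law of a random vector $\xi$ is invariant under changing the sign of any one coordinate, then Hoeffding's inequality gives $\PP(|\sum_j\xi_j|>m|\xi|)\le2e^{-m^2/2}$. We use this twice. Exchanging the arrays $j$ and $n+j$ preserves the law of $y$, changes the sign of $w_j^y$, and keeps the other coordinates of $w^y$. The law of $z$ is preserved even when we exchange the single points $(j,v)$ and $(n+j,v)$, and this changes the sign of one term of $w_j^z$. By a union bound, w.h.p.\ for all $x\in\set N$ and $j\in[n]$,
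\[
\Big|\sum_i\epsilon_if_i^y(x)\Big|\le m|w^y(x)|,\qquad
w_j^z(x)^2\le m^2\sum_v\big(f^z_{j,v}(x)-f^z_{n+j,v}(x)\big)^2.
\]
The second inequality gives $|w^z|\le\sqrt2\,m|f^z|=O(m\tau^{30})$. By \eqref{e.fdiff} and the assumption $\eta\sqrt B\le m^3$,
\[
|w^y-w^z|\le\sqrt{2B}\,|f^y-f^z|=O(m^{7/2}\tau^{29}).
\]
So the sum is $O(m^{9/2}\tau^{29})=O(m^{-1/3})$, as required.

Now let $I_x=\{i:|\ip{x}{b_i}|>\tau\}$. By \eqref{e.reg}, any set of at most $3\tau^{-2}$ vectors $b_i$ has Gram matrix within $O(m^{1/3-2/5})=o(1)$ of the identity in operator norm. The sum of $\ip{x}{b_i}^2$ over such a set is thus at most $1+o(1)$. It follows that $|I_x|<2\tau^{-2}$ and $\sum_{i\in I_x}\ip{x}{b_i}^2\le1+o(1)$. By \eqref{e.bessel},
\[
\Big|P(x)-\sum_i\epsilon_if_i^y(x)\Big|\le|L(x)|\Big(\sum_{i\in I_x}\ip{x}{b_i}^{60}\Big)^{1/2}\le(1+o(1))\max_i|\ip{x}{b_i}|^{29}.
\]
Since $|b_i-y_i|=o(1)$, the lemma follows.
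\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.poly}]
We show that $|P|\le1$ on the sphere when the bound of Lemma~\ref{l.sphere} holds and $m$ is large. Suppose that $|x|=1$ and $|P(x)|>1$. Replacing $x$ by $-x$ if necessary, we have $x=y_i\cos\theta_1+x'\sin\theta_1$ for some $i$, a unit vector $x'\perp y_i$ and $\theta_1=o(1)$. The function
\[
h(\theta)=\epsilon_iP(y_i\cos\theta+x'\sin\theta)
\]
is a trigonometric polynomial of degree at most $T$, and $|h|\le2$. Bernstein's inequality gives $|h'|\le2T$ and $|h'''|\le2T^3$. By \eqref{e.jets}, $h(0)=1$ and $h'(0)=0$, so
\begin{equation}\label{e.taylor}
|h(\theta)-1-h''(0)\theta^2/2|\le T^3|\theta|^3/3.
\end{equation}
By Lemma~\ref{l.sphere} and \eqref{e.reg}, $h(\theta)\le\cos^2\theta+o(1)$ for $|\theta|\le1/2$. Taking $\theta=T^{-3}$ in \eqref{e.taylor}, we find that $h''(0)\le-1$ for large $m$. Then \eqref{e.taylor} gives $h(\theta_1)\le1$, while $h(\theta_1)\ge1-2T|\theta_1|>0$. This contradicts $|P(x)|>1$.

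Thus $Q(x)=|x|^T-P(x)$ is a non-negative polynomial. By homogeneity, $Q(g_i)=(1-\epsilon_i)|g_i|^T$, which is zero for $j\le n$ and positive for $j>n$.
\end{proof}

\appendix
\section{Appendix}\label{s.app}

We write $[f_i]$ for the matrix with columns $f_i$. For arbitrary vectors $f_i,\delta_i$ and unit vectors $u_i\in\R^m$,
\begin{equation}\label{e.tensor}
\|[f_i\otimes\delta_i]\|\le\max_i|\delta_i|\,\|[f_i]\|,\qquad\|[f_i]\|\le\sqrt m\,\|[f_i\otimes u_i]\|.
\end{equation}
The first inequality follows from $|\sum_ic_if_i\otimes\delta_i|^2=\sum_a|\sum_ic_i\delta_{ia}f_i|^2$. The second follows from $\sum_ic_if_i=\sum_{a=1}^m(\Id\otimes\mathbf e_a^*)\sum_ic_iu_{ia}f_i\otimes u_i$ and the Cauchy--Schwarz inequality, where $(\mathbf e_a)$ is the standard basis.

\subsection{Proof of Lemma~\ref{l.coupling}}\label{s.coupling}

We use the flow of Otto and Villani \cite{OV} and the exchangeable pair identity of Bonis \cite[Lemma 10]{Bon}. We give the argument in full because we need a bound for each coordinate.

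Let $Z$ be a standard Gaussian vector independent of $\GG$, and let $\theta_0=m/\sqrt N$. For $\theta\in[\theta_0,\pi/2]$ put
\[
X_\theta=W\cos\theta+Z\sin\theta,\qquad\dot X_\theta=-W\sin\theta+Z\cos\theta,\qquad\mathbf v_\theta(x)=\EE[\dot X_\theta\mid X_\theta=x].
\]
We have $\mathbf v_\theta(x)=x\cot\theta-\EE[W\mid X_\theta=x]/\sin\theta$. The derivative in $x$ of the last conditional expectation is $\mathrm{Cov}(W\mid X_\theta=x)\cos\theta/\sin^2\theta$. As $W$ takes finitely many values, $\mathbf v_\theta$ is smooth and globally Lipschitz, uniformly in $\theta$. The laws of $X_\theta$ solve the continuity equation with the field $\mathbf v_\theta$, and for a Lipschitz field such a solution is transported by the flow \cite[Section 8.1]{AGS}. Thus the solution of $\frac{d}{d\theta}Y_\theta=\mathbf v_\theta(Y_\theta)$, $Y_{\theta_0}=X_{\theta_0}$, has the law of $X_\theta$ for each $\theta$. So $Z^*=Y_{\pi/2}$ is a standard Gaussian vector, and
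\begin{equation}\label{e.flow}
\|W_\beta-Z^*_\beta\|_\ell\le\theta_0\big(\|W_\beta\|_\ell+\|Z_\beta\|_\ell\big)+\int_{\theta_0}^{\pi/2}\|\mathbf v_{\theta,\beta}(X_\theta)\|_\ell\,d\theta.
\end{equation}

Fix $\theta$ and $\beta$. Let $h_e=D_e\cot\theta$ and $\set E_e=\exp(\ip{Z}{h_e}-|h_e|^2/2)$, and put
\[
U=\frac1{2k_\beta}\sum_e\pi_eD_{e\beta}\mathbf 1_{\{|D_e|\le\theta_0\}}(1+\set E_e).
\]
We claim that $\EE[U\mid X_\theta]=0$. For a bounded measurable $\varphi$, the Gaussian shift formula gives
\[
\EE[\set E_e\varphi(X_\theta)\mid\GG=G]=\EE\varphi(W(G^e)\cos\theta+Z\sin\theta).
\]
Hence $\EE[(1+\set E_e)\varphi(X_\theta)\mid\GG=G]$ is unchanged when $G$ is replaced by $G^e$. So are $\PP(\GG=G)\pi_e$ and $|D_e|$, whereas $D_{e\beta}$ changes sign. Thus $\EE U\varphi(X_\theta)=0$, as claimed. By Jensen's inequality,
\[
\|\mathbf v_{\theta,\beta}(X_\theta)\|_\ell\le\|\dot X_{\theta,\beta}-U\sin\theta\|_\ell.
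\]

Let $\Omega=\{\max_e|D_e|\le\theta_0\}$. By Lemma~\ref{l.gamma}, $\PP(\Omega^c)$ decays faster than every power of $N$. Since $\theta_0\cot\theta\le1$, we have $|h_e|\le1$ in all the non-zero terms of $U$, and so $\|U\|_{2\ell}=O(N^2)$. By H\"older's inequality the contribution of $\Omega^c$ is $O(1/N)$, uniformly in $\theta$. On $\Omega$, \eqref{e.euler} gives
\begin{equation}\label{e.score}
\dot X_{\theta,\beta}-U\sin\theta=((\Id-\Gamma)Z)_\beta\cos\theta-\sin\theta\sum_ec_e\big(\set E_e-1-\ip{Z}{h_e}\big),\qquad c_e=\frac{\pi_eD_{e\beta}}{2k_\beta}.
\end{equation}
The first term is $\prec m/\sqrt N$ by Lemma~\ref{l.gamma}.

For the second term let $D=[D_e]$. Then $|c|\le\|D\|$. Since $\pi_e\ge\varrho$ and $\sum_e\pi_eD_eD_e^*=2\diag(k_\beta)\Gamma$, we have $\|D\|^2\le2q\varrho^{-1}\|\Gamma\|\prec m$. Given $\GG$, the sum in \eqref{e.score} has Hermite components of the degrees $j\ge2$ only. By \eqref{e.tensor}, the component of degree $j$ has $L^2$ norm
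\[
\frac1{\sqrt{j!}}\Big|\sum_ec_eh_e^{\otimes j}\Big|\le\frac{\theta_0^{j-1}\cot^j\theta}{\sqrt{j!}}\|D\|^2\le\frac{\theta_0\cot^2\theta}{\sqrt{j!}}\|D\|^2.
\]
By Gaussian hypercontractivity its $L^\ell$ norm is at most $(\ell-1)^{j/2}$ times larger. These bounds are summable in $j$, and $\sin\theta\cot^2\theta\le1/\theta$. So on $\Omega$ the second term of \eqref{e.score} is $\prec m\theta_0/\theta$. Inserting this in \eqref{e.flow}, we obtain $W_\beta-Z_\beta^*\prec m\theta_0=m^2/\sqrt N$. \qed

\subsection{Proof of Lemma~\ref{l.regular}}\label{s.regular}

By Gaussian concentration and a union bound, w.h.p.\ $z$ satisfies \eqref{e.reg} with $m^{-0.45}$ in place of $m^{-2/5}$. As $\eta\le m^{-3}$, w.h.p.\ $y$ satisfies \eqref{e.reg} too.

We next estimate $K^z$. For $z$, the vectors $u_i^s$ are independent and uniform on the unit sphere of $\R^m$. For $J\subset[t]$ with $|J|=t-2$ let $\Delta^J$ be the matrix with zero diagonal and other entries $\prod_{s\in J}\ip{u_i^s}{u_{i'}^s}$. Let $w_i\in E_{is}$ and $w'_i\in E_{is'}$ for $i\in I$, and choose $J$ not containing $s,s'$. Up to the order of the factors, $w_i=\bar w_i\otimes\bigotimes_{\sigma\in J}u_i^\sigma$, and likewise for $w_i'$. Hence
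\[
\Big|\sum_{i\ne i'}\ip{w_i}{w'_{i'}}\Big|=\Big|\sum_{i,i'}\Delta^J_{ii'}\ip{\bar w_i}{\bar w'_{i'}}\Big|\le\|\Delta^J\|\,|w|\,|w'|.
\]
Each vector of $E_i$ is an orthogonal sum of vectors from $E_{i1},\dots,E_{it}$. Therefore $\|K^z-\Id\|\le t\max_J\|\Delta^J\|$.

For a fixed integer $\ell$,
\[
\EE\operatorname{tr}(\Delta^J)^{2\ell}=\sum\Big(\EE\prod_{a=1}^{2\ell}\ip{u^1_{i_a}}{u^1_{i_{a+1}}}\Big)^{t-2},
\]
where the sum is over the closed walks $i_1,\dots,i_{2\ell+1}=i_1$ with $i_a\ne i_{a+1}$. Consider a walk visiting $c$ distinct indices. The inner expectation is $O(m^{-\ell})$ by H\"older's inequality. It is also $O(m^{1-c})$. Indeed, Wick's formula for the sphere bounds it by $m^{-2\ell}\sum m^{\kappa}$. Here the sum is over the $O(1)$ ways of pairing the edge ends at each index, and $\kappa$ is the number of closed trails formed by the pairing. The trails are edge-disjoint, so $\kappa$ is at most the dimension $2\ell-c+1$ of the cycle space of the walk's multigraph. Thus
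\[
\EE\operatorname{tr}(\Delta^J)^{2\ell}=O\Big(\sum_{c\le2\ell}M^cm^{-(t-2)\max(\ell,c-1)}\Big)=O\big(M(M/m^{t-2})^\ell\big)=O(Mm^{-\ell}).
\]
With $\ell=2t$, Markov's inequality gives $\|\Delta^J\|\le m^{-1/4}$ w.h.p. So w.h.p.\ $\|K^z-\Id\|\le tm^{-1/4}$, and $z$ is regular.

Finally we compare $y$ with $z$. Let $V_{is}:\R^m\to E_{is}$ be the isometry inserting a vector in position $s$, and let $V_s(w)=\sum_iV_{is}w_i$. Then $\Pi_i=\sum_sV_{is}V_{is}^*-(t-1)u_iu_i^*$, and so
\[
S=\sum_sV_s\diag(V_{is}^*)-(t-1)V_1\diag(u_i^1u_i^*).
\]
When we pass from $z$ to $y$, the vectors $u_i^s$ change by $O(\eta)$, and so do the block-diagonal factors and the $\Pi_i$. Up to the order of the factors, $V_s=\Phi_s\otimes\Id$, where $\Phi_s=[\bigotimes_{s'\ne s}u_i^{s'}]$. Also $\|\Phi_s^z\|\le\|S^z\|\le2$. We replace the $t-1$ tensor factors in $\Phi_s$ one at a time. By \eqref{e.tensor}, each step changes the matrix by $O(\sqrt m\,\eta)$ times its norm. Hence $\|S^y-S^z\|=O(\sqrt m\,\eta)$, and the same bound follows for $K^y-K^z$. Since $\sqrt m\,\eta\le m^{-5/2}$, the configuration $y$ is regular. \qed

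\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient flows in metric spaces and in the space of probability measures}. Second edition, Birkh\"auser, 2008.

\bibitem{BNS} L.~Babai, N.~Nisan and M.~Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. System Sci.} 45 (1992).

\bibitem{BN} O.~Barndorff-Nielsen. \emph{Information and exponential families in statistical theory}. Wiley, 1978.

\bibitem{BKL} H.~Bayly, A.~Khanna and K.~Lindsey. Existence of maximum likelihood estimates in exponential random graph models. arXiv:2204.04757.

\bibitem{Ber} R.~Berkowitz. A local limit theorem for cliques in $G(n,p)$. Preprint, 2018.

\bibitem{BBS} K.~Bogdan, M.~Bosy and T.~Skalski. Maximum likelihood estimation for discrete exponential families and random graphs. arXiv:1911.13143.

\bibitem{Bon} T.~Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178 (2020). arXiv:1905.13615.

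\bibitem{CD} S.~Chatterjee and P.~Diaconis. Estimating and understanding exponential random graph models. \emph{Ann. Statist.} 41 (2013).

\bibitem{CDS} S.~Chatterjee, P.~Diaconis and A.~Sly. Random graphs with a given degree sequence. \emph{Ann. Appl. Probab.} 21 (2011).

\bibitem{FS} O.~Frank and D.~Strauss. Markov graphs. \emph{J. Amer. Statist. Assoc.} 81 (1986).

\bibitem{Jan} S.~Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. \emph{Mem. Amer. Math. Soc.} 111 (1994).

\bibitem{KP} B.~Kivva and A.~Potechin. Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416.

\bibitem{LRS} S.~Lauritzen, A.~Rinaldo and K.~Sadeghi. Random networks, graphical models and exchangeability. \emph{J. R. Stat. Soc. Ser. B} 80 (2018). arXiv:1701.08420.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean functions}. Cambridge University Press, 2014.

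\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173 (2000).

\bibitem{Raz} A.~Razborov. Flag algebras. \emph{J. Symbolic Logic} 72 (2007).

\bibitem{RFZ} A.~Rinaldo, S.~E.~Fienberg and Y.~Zhou. On the geometry of discrete exponential families with application to exponential random graph models. \emph{Electron. J. Stat.} 3 (2009).

\bibitem{RPF} A.~Rinaldo, S.~Petrovi\'c and S.~E.~Fienberg. Maximum likelihood estimation in the $\beta$-model. \emph{Ann. Statist.} 41 (2013).

\bibitem{SSZ} A.~Sah, M.~Sawhney and D.~G.~Zhu. Local limit theorem for joint subgraph counts. arXiv:2412.09535.

\bibitem{SS} T.~Skalski and T.~Stroi\'nski. Level sets and maximum likelihood estimation for the Ising model. arXiv:2511.20925.

\bibitem{TBSR} G.~Tang, B.~N.~Bhaskar, P.~Shah and B.~Recht. Compressed sensing off the grid. \emph{IEEE Trans. Inform. Theory} 59 (2013).

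\end{thebibliography}

\end{document}
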